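\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\zc}{\zeta^{\mathrm{critic}}}
\newcommand{\za}{\zeta^{\mathrm{actor}}}
\newcommand{\rms}[1]{\left\|#1\right\|_{L^2}}
\allowdisplaybreaks

\title{A Short Finite-Time Analysis of Decentralized Actor-Critic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zhou, Chen and Zou proved that a decentralized actor-critic (AC) algorithm with Markovian sampling reaches an $\epsilon$-stationary point using $\cO(\epsilon^{-2}\ln\epsilon^{-1})$ samples and $\cO(\epsilon^{-1}\ln\epsilon^{-1})$ communication rounds. Their proof imports perturbation bounds for Markov chains and a convergence theorem for linear stochastic approximation. We give a short, self-contained proof that replaces the former by $e^x\ge1+x$ and the latter by the triangle inequality in $L^2$. Under weaker hypotheses, it yields their error bound divided by two. The same tools recover their complexity results for decentralized natural AC (NAC).
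\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (RL), agents on a network try to maximize their average reward while keeping their actions, policies and rewards private. Chen et al.~\cite{chen} designed AC and NAC algorithms for this task, based on mini-batches and on sharing noisy rewards. Their main theorem (\cite[Theorem~1]{chen}) is a finite-time bound for decentralized AC. Its proof goes through six lemmas, which rest in turn on six results from \cite{xu,dtdc}. This leads to our first question.
\begin{itemize}[leftmargin=*,topsep=0pt]
\item \emph{Q1: Does the decentralized AC theorem, constants included, have a short proof from first principles?}
\end{itemize}
Their companion theorem for NAC needs a further long analysis of an inner stochastic gradient loop. So we also ask:
\begin{itemize}[leftmargin=*,topsep=0pt]
\item \emph{Q2: Do the same elementary tools give the complexities of decentralized NAC?}
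\end{itemize}
Both answers are yes. Table~\ref{tab} compares the two analyses.

\begin{table}[h]
\centering\small
\caption{Ingredients of the original proof and of the present one.}\label{tab}
\begin{tabular}{lll}
\toprule
Step & Chen et al.~\cite{chen} & This work\\
\midrule
Ascent inequality & Perturbation bounds for $\nu_\omega$ and $Q_\omega$, from \cite{xu} & $e^x\ge1+x$\\
Batch variance & Lemma from \cite{dtdc}, then an extension & One covariance sum\\
Averaged critic & Stochastic approximation theorem, from \cite{xu} & Triangle inequality\\
Reward noise & Trace expansion of a covariance matrix & Column norms of $W^{T'}$\\
NAC outer loop & Stationarity bound, then a KL argument & One telescoping sum\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
We leave the algorithms unchanged and simplify their analysis in three ways.
\begin{itemize}[leftmargin=*,topsep=0pt]
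\item \emph{A one-sided bound in place of smoothness:} Gradient ascent only needs a quadratic lower bound on the objective. As rewards are nonnegative, $e^x\ge1+x$ supplies one. We never estimate how the state distribution or the $Q$-function varies with the policy.
\item \emph{Root-mean-square errors:} We measure errors in the $L^2$ norm and do not square them. Each inner-loop step is then a contraction plus a batch fluctuation, so there is no cross term and no separate Markovian bias to control.
\item \emph{One identity for decentralization:} In matrix form, the gradient estimate is a centralized batch average plus three errors. Two are bounded pointwise, and the third is a sum of orthogonal terms.
\end{itemize}
Theorem~\ref{thm:AC} contains the main theorem of \cite{chen} at full strength. Its whole proof consists of Appendix~\ref{app:AC} and Lemmas~\ref{lem:ascent}--\ref{lem:grad}. One more lemma gives Theorem~\ref{thm:NAC}, which recovers the NAC theorem of \cite{chen} except for the values of two problem-dependent constants (see Section~\ref{sec:NAC}).

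\subsection{Related Work}
\textbf{Analysis of AC and NAC.} The closest works are \cite{chen} and its centralized predecessor \cite{xu}. We keep their order of argument: critic, gradient estimate, ascent. Other decentralized analyses treat different algorithms, with average reward \cite{hairi} or a single timescale \cite{luo}. For NAC we use the performance difference identity \cite{kl} and the KL potential \cite{agarwal}. Paying for its second-order term with the increase of the objective comes from \cite{xu,liu}. The critic and the natural gradient are also handled by a common argument in \cite{ganesh}.

\textbf{TD-type algorithms.} The negative definiteness of the temporal difference (TD) matrix is classical \cite{tvr}. The $\cO(1/n)$ variance of a Markovian batch, and its use to absorb multiplicative noise, appear in \cite{xu}. Our consensus estimate is essentially that of \cite{chen,dtdc}. Unsquared $L^p$ norms are common in linear stochastic approximation \cite{durmus}, and \cite{mitra} gives a short inductive analysis of single-sample TD.

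\textbf{Lower bounds on the return.} Applying $e^x\ge1+x$ to a trajectory likelihood ratio is the basis of EM-type policy search \cite{dh,leroux,ghosh}. We borrow this device to replace the smoothness step. Two-sided smoothness bounds that avoid mixing assumptions are proved in \cite{papini,yuan}. The polarization step in our ascent argument is standard, see e.g.\ \cite{page}.

\section{Review of Multi-Agent RL}
There are $M$ agents with a common state $s$. They draw $a=(a^{(1)},\dots,a^{(M)})$ from the product policy $\pi_\omega(a|s)=\prod_m\pi^{(m)}_{\omega^{(m)}}(a^{(m)}|s)$, where $\omega=[\omega^{(1)};\dots;\omega^{(M)}]$ ranges over a Euclidean space. The score $\psi_\omega=\nabla_\omega\ln\pi_\omega$ has blocks $\psi_\omega^{(m)}$. The state moves to $s'\sim\cP(\cdot|s,a)$ and agent $m$ earns $R^{(m)}(s,a,s')$. With $\Rb=\frac1M\sum_mR^{(m)}$ and $\gamma\in(0,1)$, the objective is
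\[
J(\omega)=(1-\gamma)\,\E\Big[\sum_{t\ge0}\gamma^t\Rb_t\,\Big|\,s_0\sim\xi\Big].
\]
Let $V_\omega,Q_\omega$ be the value functions of $\Rb$, without the factor $1-\gamma$, and let $A_\omega=Q_\omega-V_\omega$. The visitation measure $\nu_\omega=(1-\gamma)\sum_t\gamma^t\,\mathbb P(s_t\in\cdot)$ is stationary for $\cP_\xi=\gamma\cP+(1-\gamma)\xi$. The stationary law for $\cP$ is denoted by $\mu_\omega$.

A \emph{batch} under $\pi_\omega$ is a run of samples $x_i=(s_i,a_i,s'_{i+1})$ with $a_i\sim\pi_\omega(\cdot|s_i)$ and $s'_{i+1}\sim\cP(\cdot|s_i,a_i)$. A \emph{critic batch} continues from $s_{i+1}=s'_{i+1}$, and an \emph{actor batch} from $s_{i+1}\sim\cP_\xi(\cdot|s_i,a_i)$. The first state may depend on the past in any way. Given a feature map $\phi$, we attach to each sample
\[
R_i=\big[R^{(m)}(x_i)\big]_{m=1}^M,\qquad v_i=\gamma\phi(s'_{i+1})-\phi(s_i),\qquad \psi_i=\psi_\omega(a_i|s_i),
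\]
and the block diagonal matrix $\Psi_i$ defined by $\Psi_iy=[y_1\psi_i^{(1)};\dots;y_M\psi_i^{(M)}]$. One communication round multiplies the agents' stacked variables by a matrix $W\in\mathbb R^{M\times M}$.

\section{Decentralized AC}
We restate Algorithms 1 and 2 of \cite{chen} in matrix form. Iteration $t=0,\dots,T-1$ samples under $\pi_{\omega_t}$ and has two parts.

\textbf{1. Critic Update.} Row $m$ of the matrix $\Theta$ holds the critic parameter $\theta^{(m)}$ of agent $m$. Starting from $\Theta_{t,0}=\one\theta_{-1}^\top$, the agents take $T_c$ TD steps, each on a fresh critic batch of size $N_c$. They then average $T_c'$ times:
\begin{equation}\label{eq:TD}
\Theta_{t,k+1}=W\Theta_{t,k}+\frac{\beta}{N_c}\sum_i(R_i+\Theta_{t,k}v_i)\,\phi(s_i)^\top,\qquad \Theta_t=W^{T_c'}\Theta_{t,T_c}.
\end{equation}

\textbf{2. Actor Update.} Each agent masks its reward as $\widetilde R_i^{(m)}=R_i^{(m)}(1+e_i^{(m)})$, with fresh independent noise $e_i^{(m)}\sim\mathcal N(0,\sigma_m^2)$. The masked rewards are averaged $T'$ times, so an actor batch $\cB$ gives the gradient estimate
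\begin{equation}\label{eq:g}
g_t(\cB)=\frac1{|\cB|}\sum_{i\in\cB}\Psi_i\big(W^{T'}\widetilde R_i+\Theta_tv_i\big).
\end{equation}
The update is $\omega_{t+1}=\omega_t+\alpha g_t(\cB_t)$ with $|\cB_t|=N$. The output is $\omega_{\widetilde T}$, with $\widetilde T$ uniform on $\{1,\dots,T\}$.

\section{Finite-Time Analysis of Decentralized AC}
The assumptions are those of \cite{chen}, minus their total-variation Lipschitz condition on $\pi_\omega$. Each holds uniformly over parameters, states and actions.

\begin{assum}\label{a:mix}
There are $\kappa>0$ and $\rho\in(0,1)$ such that, from any initial state, the law of $s_t$ under $\pi_\omega$ and $\cP$ (resp.\ $\cP_\xi$) is within total-variation distance $\kappa\rho^t$ of $\mu_\omega$ (resp.\ $\nu_\omega$).
\end{assum}
\begin{assum}\label{a:score}
$\|\psi_\omega(a|s)\|\le C_\psi$, and $\psi_\omega(a|s)$ is $L_\psi$-Lipschitz in $\omega$.
\end{assum}
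\begin{assum}
$0\le R^{(m)}\le\Rm$ for every $m$.
\end{assum}
\begin{assum}
$\|\phi(s)\|\le1$ and $\E_{s\sim\mu_\omega}[\phi(s)\phi(s)^\top]\succeq\lambda_\phi I$ with $\lambda_\phi>0$.
\end{assum}
\begin{assum}\label{a:W}
$W$ is doubly stochastic, with second largest singular value $\sigma_W<1$.
\end{assum}

The TD fixed point $\theta^*_\omega$ solves $B_\omega\theta+b_\omega=0$, where $B_\omega=\E[\phi(s_i)v_i^\top]$ and $b_\omega=\E[\Rb_i\phi(s_i)]$ for $s_i\sim\mu_\omega$. The critic approximation error is $\zc=\sup_\omega\E_{s\sim\nu_\omega}(V_\omega(s)-\phi(s)^\top\theta_\omega^*)^2$. Put
\[
\tau=1+\frac{\kappa\rho}{1-\rho},\quad C_B=1+\gamma,\quad \lambda_B=2(1-\gamma)\lambda_\phi,\quad R_\theta=\frac{2\Rm}{\lambda_B},\quad L=\frac{\Rm L_\psi}{1-\gamma}.
\]
Throughout, the hyperparameters satisfy
\begin{equation}\label{eq:hyp}
\beta\le\min\Big(\frac{\lambda_B}{8C_B^2},\frac{1-\sigma_W}{2C_B}\Big),\qquad N_c\ge\frac{384\,\tau C_B^2}{\lambda_B^2},\qquad M\sigma_W^{2T'}\le1.
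\end{equation}
The constants $c_j$ are exactly those of \cite{chen} and are listed in Appendix~\ref{app:const}. We abbreviate
\begin{equation}\label{eq:E}
\cE=c_4\sigma_W^{2T'}+c_5\beta^2\sigma_W^{2T_c'}+c_6\Big(1-\frac{\lambda_B\beta}{8}\Big)^{T_c}+\frac{c_8}{N_c}+16C_\psi^2\zc.
\end{equation}

\begin{thm}\label{thm:AC}
Under Assumptions \ref{a:mix}--\ref{a:W}, conditions \eqref{eq:hyp} and $\alpha\le1/L$, decentralized AC satisfies
\[
\E\|\nabla J(\omega_{\widetilde T})\|^2\le2\Big(\frac{\Rm}{T\alpha}+\cE+\frac{c_7}{N}\Big).
\]
For any $\epsilon\ge64C_\psi^2\zc$, the right side is at most $\epsilon$ for suitable $T,N,N_c=\cO(\epsilon^{-1})$ and $T_c,T_c',T'=\cO(\ln\epsilon^{-1})$. The algorithm then uses $T(T_cN_c+N)=\cO(\epsilon^{-2}\ln\epsilon^{-1})$ samples and $T(T_c+T_c'+T')=\cO(\epsilon^{-1}\ln\epsilon^{-1})$ communication rounds.
\end{thm}

Theorem 1 of \cite{chen} states this bound with $4$ in place of $2$, and the complexities for $\epsilon\ge128C_\psi^2\zc$. Its hypotheses imply ours:
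\begin{itemize}[leftmargin=*,topsep=0pt]
\item It imposes our conditions on $\beta$ and $T'$, and the stronger condition $N_c\ge(\frac2{\lambda_B}+2\beta)\frac{192\tau C_B^2}{\lambda_B}$.
\item It requires $\alpha\le\frac1{4L_J}$, where $L_J=L+\frac{4\Rm L_\nu}{1-\gamma}\ge L$ and $L_\nu$ is a Lipschitz constant of $\omega\mapsto\nu_\omega$.
\end{itemize}
Our proof also never uses the factor $M$ in $c_6$ and $c_8$. Hence the critic batch size need not grow with the number of agents.

\section{Decentralized Natural AC}
Write $\E_\omega$ for the expectation over $s\sim\nu_\omega$, $a\sim\pi_\omega(\cdot|s)$, $s'\sim\cP(\cdot|s,a)$. The Fisher matrix is $F(\omega)=\E_\omega[\psi_\omega\psi_\omega^\top]$ and the natural gradient is $h(\omega)=F(\omega)^{-1}\nabla J(\omega)$.

Algorithm 3 of \cite{chen} runs the critic \eqref{eq:TD} and then estimates $h(\omega_t)$ in $K$ steps, starting from $h_{t,0}=h_{t-1}$ with $h_{-1}$ fixed. Step $k$ uses a fresh actor batch $\cB_{t,k}$ of size $N_k$, and the agents average their scalars $\Psi_i^\top h_{t,k}$ for $T_z$ rounds:
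\begin{equation}\label{eq:SGD}
h_{t,k+1}=h_{t,k}-\eta\big(\widehat F_{t,k}h_{t,k}-g_t(\cB_{t,k})\big),\qquad \widehat F_{t,k}=\frac M{N_k}\sum_{i\in\cB_{t,k}}\Psi_iW^{T_z}\Psi_i^\top.
\end{equation}
Then $h_t=h_{t,K}$ and $\omega_{t+1}=\omega_t+\alpha h_t$. The output is again $\omega_{\widetilde T}$, and $N=\sum_{k<K}N_k$.

\section{Finite-Time Analysis of Decentralized NAC}\label{sec:NAC}
Two further assumptions of \cite{chen} are needed.
\begin{assum}
$F(\omega)\succeq\lambda_FI$ for all $\omega$, with $\lambda_F>0$.
\end{assum}
\begin{assum}\label{a:ratio}
$J$ has a maximizer $\omega^*$, and $\E_\omega\big[\big(\frac{\nu_{\omega^*}(s)\pi_{\omega^*}(a|s)}{\nu_\omega(s)\pi_\omega(a|s)}\big)^2\big]\le C_*^2$ for all $\omega$.
\end{assum}
The actor approximation error is $\za=\sup_\omega\min_h\E_\omega(\psi_\omega^\top h-A_\omega)^2$. Let $r=1-\eta\lambda_F/2$.

\begin{thm}\label{thm:NAC}
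Under Assumptions \ref{a:mix}--\ref{a:ratio} and conditions \eqref{eq:hyp}, take $\alpha\le\min(1,\frac{\lambda_F}{2L})$, $\eta\le\frac1{2C_\psi^2}$ and $N_k\ge576\,\tau C_\psi^4\lambda_F^{-4}r^{-k/2}$. Then decentralized NAC satisfies
\[
J(\omega^*)-\E J(\omega_{\widetilde T})\le\frac{c_{17}}{T\alpha}+c'_{18}r^{(K-1)/4}+c'_{19}\sigma_W^{T_z}+\frac{2C_\psi}{\lambda_F}\sqrt\cE+\frac{8L_\psi C_\psi^2}{\lambda_F^3}\cE+C_*\sqrt{\za}.
\]
Let $\epsilon_0=8C_\psi^2\lambda_F^{-1}\sqrt{\zc}+128L_\psi C_\psi^4\lambda_F^{-3}\zc+C_*\sqrt{\za}$. For any $\epsilon\ge2\epsilon_0$, the right side is at most $\epsilon$ for suitable $T=\cO(\epsilon^{-1})$, $N,N_c=\cO(\epsilon^{-2})$ and $T_c,T_c',T',T_z,K=\cO(\ln\epsilon^{-1})$. Thus $T(T_cN_c+N)=\cO(\epsilon^{-3}\ln\epsilon^{-1})$ and $T(T_c+T_c'+T')=\cO(\epsilon^{-1}\ln\epsilon^{-1})$.
\end{thm}

As in \cite{chen}, the last count covers critic parameters and rewards, with the $N$ rewards of an iteration sent together. The scalars in \eqref{eq:SGD} take another $TKT_z$ rounds.

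Appendix~\ref{app:const} checks that the hypotheses of \cite[Theorem~2]{chen} imply ours, and that our bound implies theirs once their $c_{18},c_{19}$ are replaced by $c'_{18},c'_{19}$. The new constants may be larger, and we do not claim the printed values. The derivation of those values in \cite[Lemma~D.7]{chen} drops a factor $C_\psi^2\Rm^2/((1-\gamma)\lambda_F)^2$ in front of $\sigma_W^{2T_z}$, and sums a geometric series whose ratio is only known to be at most $1$. The rates and complexities are unaffected, and our approximation floor is no larger.

\section{Conclusion}
The finite-time guarantee for decentralized AC follows from a likelihood-ratio inequality, a covariance sum and two scalar recursions. Mixing enters only through the variance of a batch average. A third scalar recursion extends the argument to decentralized NAC.

\appendix
\part*{Appendix}

\section{Notations}
\textbf{Norms:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\rms{X}=(\E\|X\|^2)^{1/2}$.

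\textbf{Difference matrix:} $\Delta=I-\frac1M\one\one^\top$. By Assumption~\ref{a:W}, $W$ commutes with $\Delta$, and
\begin{equation}\label{eq:W}
W^n=\tfrac1M\one\one^\top+W^n\Delta,\qquad\|W^n\Delta\|\le\sigma_W^n.
\end{equation}
The two summands have orthogonal ranges.

\textbf{Score function:} We have $\Psi_i\one=\psi_i$. Assumption~\ref{a:score} gives $\|\Psi_iy\|\le C_\psi\max_m|y_m|\le C_\psi\|y\|$ and
\begin{equation}\label{eq:log}
\ln\pi_{\omega+w}(a|s)-\ln\pi_\omega(a|s)\ge w^\top\psi_\omega(a|s)-\tfrac{L_\psi}2\|w\|^2.
\end{equation}

\section{Proof of Theorem \ref{thm:AC}}\label{app:AC}
Write $g_t=g_t(\cB_t)$. Lemma~\ref{lem:ascent} and $\alpha L\le1$ give
\[
J(\omega_{t+1})-J(\omega_t)\ge\alpha g_t^\top\nabla J(\omega_t)-\frac\alpha2\|g_t\|^2=\frac\alpha2\|\nabla J(\omega_t)\|^2-\frac\alpha2\|g_t-\nabla J(\omega_t)\|^2.
\]
By Lemma~\ref{lem:grad}, $\E\|g_t-\nabla J(\omega_t)\|^2\le2\cE+2c_7/N$. Take expectations and sum over $t=1,\dots,T$, defining $\omega_{T+1}$ by one more iteration. Since $0\le J\le\Rm$, the bound follows.

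For the complexities, fix $\alpha$ and $\beta$. The term $32C_\psi^2\zc$ is at most $\epsilon/2$. Three of the other six terms decay as $1/T$, $1/N$ and $1/N_c$, and three decay geometrically in $T'$, $T_c'$ and $T_c$. Parameters of the stated orders make each at most $\epsilon/12$ and satisfy \eqref{eq:hyp}.\qed

\section{Proof of Theorem \ref{thm:NAC}}\label{app:NAC}
First, $\lambda_F\le\min(C_\psi^2,L_\psi)$. Indeed $F\preceq C_\psi^2I$ by definition. Exponentiating \eqref{eq:log} and applying $\E_\omega$ gives $1\ge1+\frac12(w^\top Fw-L_\psi\|w\|^2)+\cO(\|w\|^3)$, so $F\preceq L_\psi I$.

By Lemma~\ref{lem:ascent}, $\|h(\omega)\|\le H:=\frac{C_\psi\Rm}{(1-\gamma)\lambda_F}$. Put
\[
\chi=e^{2\lambda_F}r^{(K-1)/4}+MC_\psi^2\sigma_W^{T_z}/\lambda_F.
\]
The second and third terms of the claimed bound add up to $c'\chi$, where $c'\ge2\Rm$ (Appendix~\ref{app:const}). Also $C_\psi H\ge\Rm$. So the bound exceeds $\Rm$, and is trivial, unless
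\begin{equation}\label{eq:small}
\chi\le1/2\quad\text{and}\quad2\sqrt\cE/\lambda_F\le H.
\end{equation}
Assume \eqref{eq:small}, and let $d_t=\|h_t-h(\omega_t)\|$.

Since $\nabla J(\omega)=\E_\omega[A_\omega\psi_\omega]$, the vector $h(\omega)$ minimizes $\E_\omega(\psi_\omega^\top h-A_\omega)^2$. Telescoping $V_\omega$ along a trajectory of $\pi_{\omega^*}$ gives $\E_{\omega^*}A_\omega=J(\omega^*)-J(\omega)$. Hence Cauchy--Schwarz and Assumption~\ref{a:ratio} give
\[
\E_{\omega^*}[\psi_\omega^\top h(\omega)]\ge J(\omega^*)-J(\omega)-C_*\sqrt{\za}.
\]
Let $D(\omega)=\E_{\omega^*}\ln(\pi_{\omega^*}/\pi_\omega)\ge0$. Then
\begin{align*}
D(\omega_t)-D(\omega_{t+1})&\overset{(i)}\ge\alpha\big(J(\omega^*)-J(\omega_t)-C_*\sqrt{\za}-C_\psi d_t\big)-\frac{L_\psi\alpha^2}2\|h_t\|^2,\\
J(\omega_{t+1})-J(\omega_t)&\overset{(ii)}\ge\alpha h_t^\top F(\omega_t)h(\omega_t)-\frac{\alpha\lambda_F}4\|h_t\|^2\overset{(iii)}\ge\frac{\alpha\lambda_F}4\|h_t\|^2-\frac{\alpha C_\psi^2}2d_t^2,
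\end{align*}
where (i) uses \eqref{eq:log} and the preceding display, (ii) uses Lemma~\ref{lem:ascent} and $\alpha L\le\lambda_F/2$, and (iii) uses $2x^\top Fy\ge x^\top Fx-(x-y)^\top F(x-y)$.

Add $2\alpha L_\psi/\lambda_F$ times the second line to the first, which cancels $\|h_t\|^2$, and sum over $t=0,\dots,T-1$. Shifting the sum of the $J(\omega_t)$ to $t=1,\dots,T$ costs at most $\Rm$. As $\alpha\le1$, we get
\[
J(\omega^*)-\E J(\omega_{\widetilde T})\le\frac{D(\omega_0)+(1+2L_\psi/\lambda_F)\Rm}{T\alpha}+C_*\sqrt{\za}+C_\psi d+\frac{L_\psi C_\psi^2}{\lambda_F}d^2,
\]
where $d=\max_t\rms{d_t}$. The numerator is at most $c_{17}$, because $\lambda_F\le\min(C_\psi^2,L_\psi)$. Lemma~\ref{lem:h} gives $d\le G\chi+2\sqrt\cE/\lambda_F$, and hence $d^2\le G^2\chi+8\cE/\lambda_F^2$. This proves the bound.

For the complexities, fix $\alpha,\beta,\eta$. The approximation errors contribute at most $\epsilon_0\le\epsilon/2$. Parameters of the stated orders, with $r^{K/4}=\Theta(\epsilon)$, make the remaining terms sum to at most $\epsilon/2$. The smallest admissible integers $N_k$ then give $N=\cO(r^{-K/2})=\cO(\epsilon^{-2})$.\qed

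\section{Supporting Lemmas}
The first lemma replaces the smoothness of $J$. Its proof also yields the policy gradient formula of \cite{sutton}.

\begin{lemma}\label{lem:ascent}
We have $\E_{a\sim\pi_\omega(\cdot|s)}\psi_\omega(a|s)=0$ and $\nabla J(\omega)=\E_\omega[Q_\omega\psi_\omega]$. For all $w$,
\[
J(\omega+w)\ge J(\omega)+w^\top\nabla J(\omega)-\tfrac L2\|w\|^2.
\]
\end{lemma}
\begin{proof}
Along a trajectory of $\pi_\omega$ and $\cP$ started from $\xi$, let $\ell_t(w)=\sum_{i=0}^t\ln\frac{\pi_{\omega+w}(a_i|s_i)}{\pi_\omega(a_i|s_i)}$. A change of measure gives
\begin{equation}\label{eq:LR}
J(\omega+w)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E\big[\Rb_te^{\ell_t(w)}\big].
\end{equation}
Since $\|\nabla e^{\ell_t(w)}\|\le(t+1)C_\psi e^{(t+1)C_\psi\|w\|}$, we may differentiate termwise near $w=0$. Doing so and exchanging the sums,
\[
\nabla J(\omega)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E\Big[\Rb_t\sum_{i\le t}\psi_i\Big]=\E_\omega[Q_\omega\psi_\omega].
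\]
Differentiating $\E[e^{\ell_0(w)}|s_0=s]=1$ shows that the score has mean zero. Finally, \eqref{eq:log} gives
\[
e^{\ell_t(w)}\ge1+\ell_t(w)\ge1+w^\top\sum_{i\le t}\psi_i-(t+1)\tfrac{L_\psi}2\|w\|^2.
\]
Insert this in \eqref{eq:LR}, and use $0\le\Rb_t\le\Rm$ and $(1-\gamma)\sum_t(t+1)\gamma^t=\frac1{1-\gamma}$.
\end{proof}

The next lemma is the only place where mixing is used.

\begin{lemma}\label{lem:batch}
Let $x_1,\dots,x_n$ be a critic or actor batch. Let the policy, a vector-valued function $f$ and a bound $Z\ge\sup_x\|f(x)\|$ be determined by the history before the batch. If $\bar f$ is the mean of $f(x_i)$ when $s_i$ has the stationary law, then
\[
\Big\|\frac1n\sum_{i=1}^nf(x_i)-\bar f\Big\|_{L^2}\le\sqrt{\frac{12\tau}n}\,\rms Z.
\]
\end{lemma}
\begin{proof}
Condition on that history and put $Y_i=f(x_i)-\bar f$, so $\|Y_i\|\le2Z$. Let $j>i$. Given everything up to $(x_i,s_{i+1})$, the law of $s_j$ is within total-variation distance $q_{j-i}:=\min(1,\kappa\rho^{j-i-1})$ of the stationary law. The conditional mean of $Y_j$ therefore has norm at most $2Zq_{j-i}$, and $\E[Y_i^\top Y_j]\le4Z^2q_{j-i}$. Since $\sum_{k\ge1}q_k\le\tau$, we get $\E\|\sum_iY_i\|^2\le4Z^2n(1+2\tau)\le12\tau nZ^2$.
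\end{proof}

We now bound the critic error. Write $R_*=\Rm+C_BR_\theta$.

\begin{lemma}\label{lem:TD}
We have $\|\theta_\omega^*\|\le R_\theta$ for all $\omega$. For every $t$,
\[
\rms{\max_m\|\theta_t^{(m)}-\theta^*_{\omega_t}\|}\le\varepsilon_c:=\frac{2\beta\sqrt M\Rm}{1-\sigma_W}\sigma_W^{T_c'}+\Big(1-\frac{\beta\lambda_B}4\Big)^{T_c}(\|\theta_{-1}\|+R_\theta)+\frac{4R_*}{\lambda_B}\sqrt{\frac{12\tau}{N_c}}.
\]
\end{lemma}
\begin{proof}
We drop the subscripts $t$ and $\omega_t$. Under $\mu$ the states $s$ and $s'$ have the same law, so Cauchy--Schwarz gives
\[
\theta^\top B\theta\le-(1-\gamma)\E_\mu(\theta^\top\phi)^2\le-\tfrac{\lambda_B}2\|\theta\|^2.
\]
Thus $\|B^{-1}\|\le2/\lambda_B$, and $\|\theta^*\|\le R_\theta$. As $\|B\|\le C_B$, it also follows from \eqref{eq:hyp} that $\|I+\beta B\|^2\le1-\beta\lambda_B+\beta^2C_B^2\le(1-\frac7{16}\beta\lambda_B)^2$.

Let $\bar\theta_k$ be the average of the rows of $\Theta_k$. By \eqref{eq:TD}, $\bar\theta_{k+1}-\bar\theta_k$ is $\beta$ times the batch average of $f(x_i)=(\Rb_i+v_i^\top\bar\theta_k)\phi(s_i)$. Here $\bar f=B(\bar\theta_k-\theta^*)$ and $\|f\|\le R_*+C_B\|\bar\theta_k-\theta^*\|$. So $u_k=\rms{\bar\theta_k-\theta^*}$ satisfies
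\begin{equation}\label{eq:mean}
u_{k+1}\overset{(i)}\le\Big(1-\frac{7\beta\lambda_B}{16}\Big)u_k+\beta\sqrt{\frac{12\tau}{N_c}}(R_*+C_Bu_k)\overset{(ii)}\le\Big(1-\frac{\beta\lambda_B}4\Big)u_k+\beta R_*\sqrt{\frac{12\tau}{N_c}},
\end{equation}
where (i) is the triangle inequality with Lemma~\ref{lem:batch}, and (ii) uses $C_B\sqrt{12\tau/N_c}\le\lambda_B/\sqrt{32}\le3\lambda_B/16$.

Next, multiplying \eqref{eq:TD} by $\Delta$ gives
\[
\|\Delta\Theta_{k+1}\|\le(\sigma_W+\beta C_B)\|\Delta\Theta_k\|+\beta\sqrt M\Rm.
\]
Since $\Delta\Theta_0=0$ and $\sigma_W+\beta C_B\le\frac{1+\sigma_W}2$, we have $\|\Delta\Theta_k\|\le2\beta\sqrt M\Rm/(1-\sigma_W)$. The critic's output is $\one\bar\theta_{T_c}^\top+W^{T_c'}\Delta\Theta_{T_c}$. By \eqref{eq:W}, its rows differ from $\bar\theta_{T_c}$ by at most the first term of $\varepsilon_c$. Iterating \eqref{eq:mean} gives the other two terms.
\end{proof}

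The following lemma completes the proof of Theorem~\ref{thm:AC}.

\begin{lemma}\label{lem:grad}
For an actor batch $\cB$ of size $n$ in iteration $t$, $\rms{g_t(\cB)-\nabla J(\omega_t)}\le\sqrt\cE+\sqrt{c_7/n}$.
\end{lemma}
\begin{proof}
Write $\omega=\omega_t$ and $\theta^*=\theta_\omega^*$. By \eqref{eq:W}, the $i$-th summand of \eqref{eq:g} equals
\[
\underbrace{(\Rb_i+v_i^\top\theta^*)\psi_i}_{\rm(I)}+\underbrace{\Psi_iW^{T'}(\widetilde R_i-R_i)}_{\rm(II)}+\underbrace{\Psi_iW^{T'}\Delta R_i}_{\rm(III)}+\underbrace{\Psi_i(\Theta_t-\one\theta^{*\top})v_i}_{\rm(IV)}.
\]

Term (I) has norm at most $C_\psi R_*$. By Lemma~\ref{lem:batch}, its batch average is within $C_\psi R_*\sqrt{12\tau/n}$ of its stationary mean $\bar f$ in $L^2$. Let $\varphi=\phi^\top\theta^*-V_\omega$. Then
\[
\|\bar f-\nabla J(\omega)\|\overset{(i)}=\big\|\gamma\E_\omega[\varphi(s')\psi_\omega(a|s)]\big\|\overset{(ii)}\le C_\psi\E_{s\sim\nu_\omega}|\varphi(s)|\le C_\psi\sqrt{\zc},
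\]
where (i) uses both identities of Lemma~\ref{lem:ascent} and $Q_\omega(s,a)=\E[\Rb+\gamma V_\omega(s')|s,a]$, and (ii) uses $\nu_\omega=\gamma\,\mathrm{Law}(s')+(1-\gamma)\xi$.

Given the past and the samples, the terms (II) are independent and centered. By \eqref{eq:W} and \eqref{eq:hyp}, each column of $W^{T'}$ has squared norm at most $\frac1M+\sigma_W^{2T'}\le\frac2M$. Each term (II) thus has second moment at most $2C_\psi^2\Rm^2\bar\sigma^2$, where $\bar\sigma^2=\frac1M\sum_m\sigma_m^2$.

Pointwise, (III) has norm at most $C_\psi\sqrt M\Rm\sigma_W^{T'}$, and (IV) has norm at most $2C_\psi\max_m\|\theta_t^{(m)}-\theta^*\|$. By Lemma~\ref{lem:TD} and the triangle inequality, the total error is at most
\[
C_\psi\Big(\sqrt M\Rm\sigma_W^{T'}+2\varepsilon_c+\sqrt{\zc}\Big)+\frac{C_\psi}{\sqrt n}\Big(\sqrt2\Rm\bar\sigma+\sqrt{12\tau}R_*\Big).
\]

It remains to express this in the constants of \cite{chen}. With $\varepsilon_c$ expanded, the first group has five terms. Their squares are at most $\frac14,\frac18,\frac18,\frac1{40},\frac1{16}$ times the respective terms of \eqref{eq:E}. These fractions sum to less than $1$, so the group is at most $\sqrt\cE$ by Cauchy--Schwarz. In the same way, the fractions $\frac18,\frac13$ bound the second group by $\sqrt{c_7/n}$.
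\end{proof}

The last lemma is needed only for NAC. With $H,\chi$ as in Appendix~\ref{app:NAC}, put $b_0=\frac H2+\frac{\sqrt{c_7}}{24C_\psi^2}$ and $G=2(\|h_{-1}\|+2H+8\lambda_Fb_0)$.

\begin{lemma}\label{lem:h}
Under the hypotheses of Theorem~\ref{thm:NAC} and \eqref{eq:small}, $\rms{h_t-h(\omega_t)}\le G\chi+2\sqrt\cE/\lambda_F$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $p=r^{1/4}$ and $\delta=MC_\psi^2\sigma_W^{T_z}$. Then $r\ge3/4$, $1-p\ge\eta\lambda_F/8$ and $\delta\le\lambda_F/2$. Fix $t$, and write $F=F(\omega_t)$ and $u_k=\rms{h_{t,k}-h(\omega_t)}$. By \eqref{eq:SGD},
\[
h_{t,k+1}-h(\omega_t)=(I-\eta F)\big(h_{t,k}-h(\omega_t)\big)-\eta(\widehat F_{t,k}-F)h_{t,k}+\eta\big(g_t(\cB_{t,k})-\nabla J(\omega_t)\big).
\]
By \eqref{eq:W}, $\|M\Psi_iW^{T_z}\Psi_i^\top-\psi_i\psi_i^\top\|\le\delta$. Apply Lemma~\ref{lem:batch} to $f(x_i)=\psi_i\psi_i^\top h_{t,k}$, and Lemma~\ref{lem:grad} to the last term. Since $\sqrt{\tau/N_k}\le\lambda_F^2p^k/(24C_\psi^2)$ and $\tau\ge1$,
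\[
u_{k+1}\le(1-\eta\lambda_F)u_k+\eta\Big(\delta+\frac{\lambda_F^2p^k}6\Big)(u_k+H)+\eta\Big(\sqrt\cE+\frac{\sqrt{c_7}\,\lambda_F^2p^k}{24C_\psi^2}\Big).
\]
Let $u_*=2(\delta H+\sqrt\cE)/\lambda_F$, which is at most $2H$ by \eqref{eq:small}. The excess $y_k=\max(u_k-u_*,0)$ then obeys
\[
y_{k+1}\le\big(r+\eta\lambda_F^2p^k/6\big)y_k+\eta\lambda_F^2b_0p^k\le re^{\eta\lambda_F^2p^k/4}y_k+\eta\lambda_F^2b_0p^k.
\]
We have $\sum_k\eta\lambda_F^2p^k/4\le2\lambda_F$ and $\sum_{k<K}r^{K-1-k}p^k\le p^{K-1}/(1-p)$. Iterating therefore gives
\[
y_K\le e^{2\lambda_F}p^{K-1}(y_0+8\lambda_Fb_0).
\]

We show by induction on $t$ that $y_K\le Ge^{2\lambda_F}p^{K-1}$, which is at most $G/2$ by \eqref{eq:small}. For $t=0$ we have $y_0\le\|h_{-1}\|+H$. For $t\ge1$, the warm start and $\|h(\omega_t)-h(\omega_{t-1})\|\le2H$ give $y_0\le G/2+2H$. In both cases $y_0+8\lambda_Fb_0\le G$, which closes the induction. Finally, $u_K\le y_K+u_*\le G\chi+2\sqrt\cE/\lambda_F$, because $2H\le G$.
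\end{proof}

\section{List of Constants}\label{app:const}
The following are the constants of \cite{chen}, with their auxiliary $c_1,c_2,c_3$ substituted.
\begin{gather*}
c_4=4MC_\psi^2\Rm^2,\qquad c_5=\frac{128M^2C_\psi^2\Rm^2}{(1-\sigma_W)^2},\qquad c_6=64MC_\psi^2(\|\theta_{-1}\|^2+R_\theta^2),\\
c_7=16C_\psi^2\Rm^2\bar\sigma^2+36C_\psi^2(\Rm+2R_\theta)^2\tau',\qquad\text{where }\tau'=\frac{\kappa+1-\rho}{1-\rho}\ge\tau,\\
c_8=\frac{61440\,M\tau C_\psi^2(C_B^2R_\theta^2+\Rm^2)}{\lambda_B^2},\qquad c_{17}=D(\omega_0)+\frac{4L_\psi C_\psi^2\Rm}{\lambda_F^2}.
\end{gather*}
The following constants are new.
\[
c'=2\Rm+C_\psi G+L_\psi C_\psi^2G^2/\lambda_F,\qquad c'_{18}=e^{2\lambda_F}c',\qquad c'_{19}=MC_\psi^2c'/\lambda_F.
\]

\textbf{Comparison with \cite[Theorem 2]{chen}:} That theorem assumes $\alpha\le\min(1,\frac{\lambda_F^2}{4L_JC_\psi^2})$, which implies our condition on $\alpha$. It takes $N_k\propto r^{-k/2}$ and $N\ge2304\tau'C_\psi^4/(\eta\lambda_F^5r^{(K-1)/2})$. Since $\sum_{k<K}r^{-k/2}\le4r^{-(K-1)/2}/(\eta\lambda_F)$, this implies our condition on $N_k$.

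For the bound, let $P=\sqrt{48}\,C_\psi/\lambda_F$ and $P'=48L_\psi\lambda_F^{-2}(1+4C_\psi^4/\lambda_F^2)$. Each of the first four terms of \eqref{eq:E} has the form $c_jz^2$ with $z\le1$, and it enters the bound of \cite{chen} as $(P\sqrt{c_j}+P'c_j)z$. The fifth enters as $4PC_\psi\sqrt{\zc}+16P'C_\psi^2\zc$, which dominates the critic part of $\epsilon_0$. Together these five contributions are at least $P\sqrt\cE+P'\cE$, and so dominate the two terms involving $\cE$ in Theorem~\ref{thm:NAC}.

\end{document}
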